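# Sharp Transient Analysis of Simultaneous Double Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous double Q-learning (SDQ) updates two differently initialized estimators from the same samples. Na and Lee bounded its expected error by a constant term plus a transient term of order $|\mathcal S\times\mathcal A|^{3/2}k^4H\rho^k$, where $H=1/(1-\gamma)$ and $\rho$ is the contraction rate of Q-learning. This paper determines how far the transient term can be improved. Both the factor $k^4$ and the dimension factor can be removed. The best coefficient of $\rho^k$ is then, up to universal constants,
$$\min\{\kappa H,\ H^2/\ln H\},$$
where $\kappa$ is the ratio of the largest to the smallest sampling probability. The lower bound holds with initial error of order one, for which the coefficient of Q-learning is also of order one. For the noise-free recursion under uniform sampling, the worst-case factor multiplying the initial error is exactly $(\rho+\gamma)/(\rho-\gamma)$.

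## 1. Introduction

Q-learning [2] estimates the optimal action-value function of an unknown Markov decision process (MDP) from sampled transitions. Its maximization step biases the estimate upward. Double Q-learning [3] counters this bias with two estimators, one of which is chosen at random for each update. Na and Lee [1] introduced simultaneous double Q-learning (SDQ), in which every sample updates both estimators and each evaluates the action preferred by the other:
$$
\begin{aligned}
Q^A_{k+1}(s_k,a_k)&=(1-\alpha)Q^A_k(s_k,a_k)+\alpha\{r_k+\gamma Q^A_k(s'_k,\arg\max_aQ^B_k(s'_k,a))\},\\
Q^B_{k+1}(s_k,a_k)&=(1-\alpha)Q^B_k(s_k,a_k)+\alpha\{r_k+\gamma Q^B_k(s'_k,\arg\max_aQ^A_k(s'_k,a))\}.
\end{aligned}\tag{1}
$$
Write $n=|\mathcal S\times\mathcal A|$, $H=1/(1-\gamma)$ and $\rho=1-\alpha d_{\min}/H$, where $d_{\min}$ is the smallest sampling probability. The main bound of [1] is
$$
\mathbb E\|Q^A_k-Q^*\|_\infty\le 120\,\alpha^{1/2}n\,d_{\min}^{-9/2}H^{11/2}+48\,n^{3/2}k^4H\rho^{k-4}.\tag{2}
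$$
Tightening its dependence on the dimension is left there as future work.

With equal initial tables, (1) is Q-learning. The whole difference between the two algorithms therefore comes from the initial condition, and the second term of (2) is the natural place to measure it.

For Q-learning, the transient is $\rho^k$ times the initial error. For SDQ, the disagreement between the estimators decays like $\rho^k$ and drives an error that decays at the same rate. This resonance suggests a transient of order $k\rho^k$. We show that the resonance saturates, and we find the level at which it does. The main contributions are as follows.

**(a)** We prove an expected error bound whose transient term is $O(\min\{\kappa H,H^2/\ln H\}\rho^k)$, where $\kappa=d_{\max}/d_{\min}$. Its constant term is also of smaller order than that of (2).

**(b)** We construct MDPs that attain this transient, logarithm included, for every $\kappa$ and every $\gamma\ge1/2$. Deleting $n^{3/2}k^4$ from (2) is thus free under uniform sampling, and costs a factor of order $H/\ln H$ under arbitrary sampling.

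**(c)** We determine the exact constant for the noise-free recursion under uniform sampling. We also give a three-state MDP on which the error of SDQ grows by a factor of order $H$.

## 2. Related works

Finite-time bounds for Q-learning are well developed. Wainwright [9] compares the iterates with filtered noise, and Li et al. [10] determine the sample complexity up to logarithms. The switching system approach [8] has recently produced rates based on the joint spectral radius [11] and separate rates for the two signs of the error [12]. Wang [13] studies the transient caused by maximization under diminishing step-sizes. These works concern a single estimator, whose mean update is a monotone contraction. The mean update of SDQ is neither monotone nor continuous.

For double Q-learning, Xiong et al. [4] and Zhao et al. [5] prove finite-time upper bounds. Like [1], they bound the disagreement first and then treat it as an external input. Weng et al. [6] compute asymptotic mean-squared errors, and Ren et al. [7] exhibit suboptimal approximate fixed points under persistent noise. To our knowledge, (2) is the best published bound for SDQ, and the optimal transient has not been determined before.

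Several of our tools have precedents. One-sided Bellman residual recursions appear in the analysis of modified policy iteration [15]. Our ladder example builds on the loss of a greedy policy [14] and on the chain examples for approximate policy iteration [16]. The buffer in Section 5.3 is a Lyapunov–Krasovskii term [17]. The main new observation is that every loss caused by the partner's choice consumes an equal amount of disagreement.

## 3. Preliminaries

### 3.1 Markov decision problem

Consider a finite MDP with discount factor $\gamma\in[1/2,1)$, transition matrix $P$ and expected reward vector $R$. Tables are vectors indexed by pairs $i=(s,a)$. Inequalities are entrywise, $\|\cdot\|$ is the maximum norm, and a scalar added to a vector is added to every entry.

Let $(\Pi_QQ')(s)=Q'(s,\arg\max_aQ(s,a))$, with any fixed rule for ties. The Bellman operator $TQ=R+\gamma P\Pi_QQ$ has fixed point $Q^*$. In our examples, states with fewer than three actions are padded with duplicates, which receive the same initial values.

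### 3.2 Assumptions and definitions

**Assumption 1.** The pairs $(s_k,a_k)$ are drawn independently from a distribution $d>0$, and $s'_k\sim P(\cdot\mid s_k,a_k)$.

**Assumption 2.** The step-size $\alpha\in(0,1)$ is constant.

**Assumption 3.** The rewards and the deterministic initial tables are bounded by one in absolute value.

These are the conditions used in the proofs of [1]. We do not require $d$ to be the stationary distribution of a behavior policy; see Remark D.3. Put $D=\operatorname{diag}(d)$ and
$$
\kappa=\frac{d_{\max}}{d_{\min}},\qquad \sigma=\sqrt{\alpha\ln(2n)},\qquad \varepsilon_k=\max_{X\in\{A,B\}}\|Q^X_k-Q^*\|,
$$
$$
\Delta=\max\{\|Q^A_0-Q^B_0\|,\ \|TQ^A_0-Q^A_0\|,\ \|TQ^B_0-Q^B_0\|\}.
$$
Then $\Delta\le\min\{3,2\varepsilon_0\}$ and $\varepsilon_0\le H\Delta$. The matrix
$$A_Q=I-\alpha D+\alpha\gamma DP\Pi_Q$$
is nonnegative, and its $i$th row sums to $1-\alpha d_i/H\le\rho$. The letters $c$ and $C$, and the constants in $O(\cdot)$, are universal unless stated otherwise.

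## 4. Simultaneous double Q-learning (SDQ)

### 4.1 Algorithm

As in [1], the update (1) is the switching system
$$
\begin{aligned}
Q^A_{k+1}&=(I-\alpha D)Q^A_k+\alpha D(R+\gamma P\Pi_{Q^B_k}Q^A_k)+\alpha w^A_k,\\
Q^B_{k+1}&=(I-\alpha D)Q^B_k+\alpha D(R+\gamma P\Pi_{Q^A_k}Q^B_k)+\alpha w^B_k,
\end{aligned}\tag{3}
$$
where $w^A_k$ and $w^B_k$ are martingale differences. Setting them to zero gives the *noise-free recursion*.

### 4.2 Example

Consider the following deterministic MDP on three states $p,q,h$.

| Action | Reward | $(Q^A_0,Q^B_0)$ |
|---|---|---|
| $p\to p$ and $h\to p$ | $-1/2$ | $(-1/2,\ 1/2)$ |
| $q\to q$ and $h\to q$ | $-1/2$ | $(1/2,\ -1/2)$ |
| $p\to h$ and $q\to h$ | $-1$ | $(-1,\ -1)$ |
| $h\to h$ | $0$ | $(0,\ 0)$ |

**Proposition 4.1.** *Here $\varepsilon_0\le2$. Under uniform sampling, the noise-free recursion satisfies*
$$\|Q^A_k-Q^*\|\ge\tfrac12\gamma H(1-\rho^k)\qquad\text{whenever }\rho^k>1/2.$$

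The proof is given in Appendix C.2. It also shows that the sampled algorithm follows the same curve as $\alpha\to0$. The error of SDQ thus rises to about $\gamma H/4$. Q-learning started from either table has error at most $2$ on every sample path, because the MDP is deterministic.

### 4.3 Finite-time error bounds

Define
$$K(\gamma,\kappa)=\min\{\kappa H,\ H^2/\ln H\}.$$

**Theorem 4.2.** *For every $k\ge0$,*
$$
\mathbb E\|Q^A_k-Q^*\|\le C\kappa^2H^3\sqrt{\alpha\ln(2n)}+C\bigl(\varepsilon_0+\Delta\min\{\alpha d_{\max}k,\ K(\gamma,\kappa)\}\bigr)\rho^k,
$$
*and likewise for $Q^B_k$. In particular, the second term is $O(\min\{1,\varepsilon_0\}K(\gamma,\kappa)\rho^k)$.*

The proof is given in Appendix B.

**Theorem 4.3.** *For every $\gamma\in[1/2,1)$ and $\bar\kappa\ge1$, there are a time $t>0$ and an instance satisfying Assumptions 1 and 3 with the following properties. It has three actions, $O(H)$ states, $\kappa\le\bar\kappa$ and $\varepsilon_0\le2$. For all sufficiently small $\alpha$ and $k=\lfloor t/(\alpha d_{\min})\rfloor$,*
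$$\mathbb E\|Q^A_k-Q^*\|\ge cK(\gamma,\bar\kappa)\rho^k.$$

The proof is given in Appendix D. Here $\rho^k\to e^{-t/H}>0$, so no term that vanishes with $\alpha$ can absorb the lower bound. The two theorems therefore give the following characterization.

**Corollary 4.4.** *Consider bounds $\mathbb E\|Q^A_k-Q^*\|\le\varphi(\alpha)+K\rho^k$ that hold for all $k$ and all instances with discount factor $\gamma$ and $\kappa\le\bar\kappa$. The function $\varphi$ may depend on the instance, provided that $\varphi(\alpha)\to0$ as $\alpha\to0$. The infimum of the possible coefficients $K$ is $\Theta(K(\gamma,\bar\kappa))$. The same holds with $K\varepsilon_0\rho^k$ in place of $K\rho^k$.*

Next, replace $\alpha D$ by $\beta I$ in the noise-free recursion, so that $\rho=1-\beta/H$. Uniform sampling gives $\beta=\alpha/n$, and a general $\beta$ describes synchronous updates.

**Theorem 4.5.** *For every $\beta\in(0,1)$, this recursion satisfies*
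$$\varepsilon_k\le\frac{\rho+\gamma}{\rho-\gamma}\,\rho^k\varepsilon_0\qquad(k\ge0).$$
*No smaller constant is valid for all MDPs and initial tables.*

The proof is given in Appendix C. The constant tends to $(1+\gamma)/(1-\gamma)$ as $\beta\to0$ and diverges as $\beta\to1$. The averaging in the update is therefore what stops the resonance.

#### 4.3.1 Comparative convergence analysis

| Result | Transient term |
|---|---|
| Q-learning (standard; see Appendix B.2) | $\varepsilon_0\rho^k$ |
| SDQ, Na and Lee [1] | $48n^{3/2}k^4H\rho^{k-4}$ |
| SDQ, Corollary 4.4 | $\Theta(\min\{\kappa H,H^2/\ln H\})\,\rho^k$ |
| Noise-free uniform SDQ, Theorem 4.5 | $\frac{\rho+\gamma}{\rho-\gamma}\varepsilon_0\rho^k$, exact constant |

**Double Q-learning.** The upper bound extends to the algorithm of [3] with a fair coin. Append to the state a bit that flips at every transition. Let $\tilde Q^A$ equal $Q^A$ on bit $0$ and $Q^B$ on bit $1$, and define $\tilde Q^B$ the other way round. These tables satisfy (3) with sampling probabilities $d/2$. Our proof uses shared samples only in the second inequality of Lemma A.1, which now loses a factor $H$. Hence Theorem 4.2 holds with $d/2$ in place of $d$, and with $H^4$ in the constant term.

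**Discussion.** For $k\ge1$, each term of Theorem 4.2 is at most a universal multiple of the corresponding term of (2). We make no optimality claim for the constant term. The coefficient $H^2/\ln H$ is attained at late times and for small step-sizes, and it affects the time needed to reach a given accuracy only logarithmically. The factor $H$ in Proposition 4.1 is visible at the scale of the rewards.

## 5. Framework for transient analysis of SDQ

### 5.1 Upper and lower comparison systems

The loss that estimator $B$ suffers by following its partner's choice is
$$\xi_k=\gamma P(\Pi_{Q^B_k}-\Pi_{Q^A_k})Q^B_k\ge0.$$
With this notation,
$$Q^B_{k+1}=(I-\alpha D)Q^B_k+\alpha D(TQ^B_k-\xi_k)+\alpha w^B_k.\tag{4}$$
For any two tables, $TQ-TQ'\le\gamma P\Pi_Q(Q-Q')$. Therefore $U_k=Q^*-Q^B_k$ satisfies
$$-U_{k+1}\le A_{Q^B_k}(-U_k)+\alpha w^B_k,\qquad U_{k+1}\le A_{Q^*}U_k+\alpha D\xi_k-\alpha w^B_k.\tag{5}$$

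### 5.2 Error system

Subtracting the two equations of (3) shows that $E_k=Q^B_k-Q^A_k$ obeys
$$E_{k+1}=A_{Q^B_k}E_k-\alpha D\xi_k+\alpha(w^B_k-w^A_k).\tag{6}$$
Since $(\Pi_{Q^B_k}-\Pi_{Q^A_k})Q^A_k\le0$, we also have
$$\xi_k\le\gamma P(\Pi_{Q^B_k}-\Pi_{Q^A_k})E_k.\tag{7}$$
The comparison systems of [1] discard the term $-\alpha D\xi_k$ in (6). We keep it and use it to cancel the loss.

### 5.3 Increment system

Fix a lag $m\ge1$ and a cutoff $\bar d$ with $\alpha\bar d<1$. Let $\chi$ be the diagonal indicator matrix of the pairs with $d_i>\bar d$. For $j<0$, set $Q^B_j=Q^B_0$, $w^B_j=0$ and $\xi_j=\Delta$. Define
$$
S_k=Q^B_k-Q^B_{k-m},\qquad J_k(i)=\mathbf 1\{d_i\le\bar d\}\sum_{j=1}^m\frac{\alpha d_i\,\xi_{k-m-1+j}(i)}{(1-\alpha d_i)^j},\qquad \Lambda=(1-\alpha\bar d)^{-m}.
$$
The buffer $J_k\ge0$ records the losses of the last $m$ steps.

**Proposition 5.1.** *The vector $Z_k=S_k+J_k+\Lambda E_k$ satisfies $Z_0\le2\Lambda\Delta$ and*
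$$Z_{k+1}\le A_{Q^B_k}Z_k+\alpha D\chi\,\xi_{k-m}+\alpha\{w^B_k-w^B_{k-m}+\Lambda(w^B_k-w^A_k)\}.$$

The proof is given in Appendix B.1. The loss now survives only on frequently sampled pairs, which contract faster than $\rho$ and cannot resonate.

### 5.4 Limiting flow

On the time scale $t=\alpha d_{\min}k$, the system (3) corresponds to the flow
$$\dot Q^A=d_{\min}^{-1}D(R+\gamma P\Pi^B_tQ^A-Q^A),\qquad \dot Q^B=d_{\min}^{-1}D(R+\gamma P\Pi^A_tQ^B-Q^B).\tag{8}$$
Here $\Pi^X_t$ is any measurable randomized policy supported on the greedy actions of $Q^X(t)$. The next lemma is a standard fact about stochastic approximation; see [18].

**Lemma 5.2.** *If (8) has a unique solution on $[0,t]$ from the initial tables, then $Q^A_{\lfloor t/(\alpha d_{\min})\rfloor}\to Q^A(t)$ in mean as $\alpha\to0$.*

A proof is given in Appendix A.

## 6. Analysis process for the transient of SDQ

### 6.1 Overall plans

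**Step 1.** Equations (5) and (6) bound the overestimation and the disagreement.

**Step 2.** Proposition 5.1 bounds the progress made in $m$ steps by a multiple of $\rho^k$.

**Step 3.** Small progress implies small underestimation. Two choices of $m$ give the two branches of $K(\gamma,\kappa)$.

**Step 4.** For the lower bound, one stage of an MDP raises the coefficient of $\rho^k$ by order $H/\ln H$. It consumes only a fraction $O(1/H+1/(\kappa\ln H))$ of the disagreement.

**Step 5.** Stages are chained for as long as half of the disagreement is guaranteed to remain.

## 7. Conclusion

The transient of SDQ needs no polynomial factor in time or in the dimension. Relative to the initial error, its worst-case coefficient has order $\min\{\kappa H,H^2/\ln H\}$, against $1$ for Q-learning. The smallest number of states, and the earliest time, at which this coefficient can be attained remain open.

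## Appendix A. Stochastic lemmas

For a sequence $\omega$, define $N_0[\omega]=0$ and $N_{k+1}[\omega]=(I-\alpha D)N_k[\omega]+\alpha\omega_k$. For a random vector $X$, write $\langle X\rangle=\mathbb E\max_iX(i)^+$. This functional is monotone and subadditive.

**Lemma A.1.** *We have $\|Q^X_k\|\le H$. If $\sigma\le1/2$, then*
$$\mathbb E\|N_k[w^X]\|\le4H\sigma,\qquad \mathbb E\|N_k[w^B-w^A]\|\le8\sigma.$$

*Proof.* The bound on the iterates follows by induction. Each temporal-difference error is therefore at most $2H$ in absolute value.

Let $a$ and $b$ be the greedy actions of $Q^A_k$ and $Q^B_k$ at $s'$. Then
$$E_k(s',a)\le Q^B_k(s',a)-Q^A_k(s',b)\le E_k(s',b).$$
The rewards cancel in (1), so $\|E_k\|\le\|E_0\|\le2$ on every path. The two temporal-difference errors thus differ by at most $4$.

In each case $\omega_k(i)$ is conditionally centered, is bounded by $2M$, and has conditional variance at most $d_iM^2$. Here $M=2H$ for $w^X$ and $M=4$ for $w^B-w^A$. If $2|\lambda|\alpha M\le1$, then $e^x\le1+x+x^2$ for $|x|\le1$ and Jensen's inequality give
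$$\mathbb Ee^{\lambda N_{k+1}(i)}\le(\mathbb Ee^{\lambda N_k(i)})^{1-\alpha d_i}e^{\lambda^2\alpha^2d_iM^2}.$$
Hence $\mathbb Ee^{\lambda N_k(i)}\le e^{\lambda^2\alpha M^2}$. For $\lambda>0$ this yields $\mathbb E\|N_k\|\le\ln(2n)/\lambda+\lambda\alpha M^2$. Take $\lambda=\sigma/(\alpha M)$. ∎

**Lemma A.2.** *Suppose that $Z_0\le0$ and $Z_{k+1}\le A_{Q_k}Z_k+\alpha Df_k+\alpha\omega_k$ for arbitrary random tables $Q_k$. If $\langle f_k\rangle\le\bar f$ and $\mathbb E\|N_k[\omega]\|\le\bar N$ for all $k$, then $\langle Z_k\rangle\le\kappa H(\bar f+\bar N)$.*

*Proof.* The vector $Y_k=Z_k-N_k$ satisfies $Y_{k+1}\le A_{Q_k}Y_k+\alpha D(f_k+\gamma P\Pi_{Q_k}N_k)$. Thus
$$\langle Y_{k+1}\rangle\le\rho\langle Y_k\rangle+\alpha d_{\max}(\bar f+\gamma\bar N).$$
Sum the recursion, add $\bar N$, and use $1+\gamma\kappa H\le\kappa H$. ∎

*Proof of Lemma 5.2.* By Doob's inequality, the partial sums $\alpha\sum_{j<k}w^X_j$ tend to zero in probability, uniformly for $k\le t/(\alpha d_{\min})$. Take any sequence of paths on which they tend to zero. After these sums are subtracted, the interpolated iterates are uniformly Lipschitz.

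Along a subsequence, the iterates converge uniformly and the policies converge weak-*. An action that is not greedy for the limit at some time is eventually never selected near that time. The limit therefore solves (8). Uniqueness gives convergence in probability, and boundedness gives convergence in mean. ∎

## Appendix B. Detailed analysis of the upper bound

### B.1 Proof of Proposition 5.1

At negative times, (4) holds with $\ge$ in place of equality, since $TQ^B_0-Q^B_0\le\Delta$. Subtracting (4) at time $k-m$ from (4) at time $k$ gives
$$S_{k+1}\le A_{Q^B_k}S_k+\alpha D(\xi_{k-m}-\xi_k)+\alpha(w^B_k-w^B_{k-m}).$$
For $d_i\le\bar d$, the definition of $J_k$ gives
$$J_{k+1}(i)=(1-\alpha d_i)J_k(i)-\alpha d_i\xi_{k-m}(i)+(1-\alpha d_i)^{-m}\alpha d_i\xi_k(i).$$
Since $J_k\ge0$ and $\xi_k\ge0$, it follows that
$$J_{k+1}\le A_{Q^B_k}J_k-\alpha D(I-\chi)\xi_{k-m}+\Lambda\alpha D\xi_k.$$
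Add the two inequalities to $\Lambda$ times (6), and drop $-\alpha D\xi_k$. Finally, $S_0=0$ and $E_0\le\Delta$, and a geometric sum gives $J_0\le\Lambda\Delta$. ∎

### B.2 Proof of Theorem 4.2

We treat $Q^B$; the case of $Q^A$ is symmetric. If $\sigma>1/2$, the claim follows from $\varepsilon_k\le2H$. Assume $\sigma\le1/2$, which implies $\alpha<1/2$.

**Step 1.** Apply Lemma A.2 to $-U_k-\varepsilon_0\rho^k$ and to $\pm E_k-\Delta\rho^k$. The required recursions are (5), (6), and (6) with the estimators exchanged. Together with (7), this gives
$$
\langle-U_k-\varepsilon_0\rho^k\rangle\le4\kappa H^2\sigma,\qquad
\langle\pm E_k-\Delta\rho^k\rangle\le8\kappa H\sigma,\qquad
\langle\xi_k-2\Delta\rho^k\rangle\le16\kappa H\sigma.\tag{B.1}
$$
The last inequality also holds for $k<0$. For Q-learning we have $\xi_k=0$, so the first inequality holds for both signs of $U_k$.

**Step 2.** We use either $\bar d=d_{\max}$ and $\iota=0$, or $\bar d=2d_{\min}$ and $\iota=1$. Put $M=(2\Lambda+4\iota H\rho^{-m})\Delta$.

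The $i$th row sum of $A_Q$ is $\rho-\alpha(d_i-d_{\min})/H$. When $d_i>2d_{\min}$, this is at most $\rho-\alpha d_i/(2H)$. By Proposition 5.1, Lemma A.2 therefore applies to $Z_k-M\rho^k$ with
$$f_k=\chi(\xi_{k-m}-2\Delta\rho^{k-m}),\qquad \bar f=16\iota\kappa H\sigma,\qquad \bar N=8(H+\Lambda)\sigma.$$
Since $S_k\le Z_k-\Lambda E_k$, we obtain
$$\langle S_{k+m}\rangle\le(3\Lambda+4\iota H)\Delta\rho^k+\kappa H\sigma(8H+16\Lambda+16\iota\kappa H).\tag{B.2}$$

**Step 3.** Let $Y_k=U_k+N_k[w^B]$. By (5), (B.1) and Lemma A.1,
$$Y_{k+1}\le A_{Q^*}Y_k+\alpha D(2\Delta\rho^k+f'_k),\qquad\langle f'_k\rangle\le20\kappa H\sigma.\tag{B.3}$$
Iterating from time zero gives
$$\langle Y_k\rangle\le\varepsilon_0\rho^k+2\Delta\alpha d_{\max}k\rho^{k-1}+20\kappa^2H^2\sigma.\tag{B.4}$$

The identity $\alpha D\mathbf 1=H(I-A_{Q^*})\mathbf 1$ and the row-sum bound show that
$$\sum_{j<m}A_{Q^*}^j\alpha D\mathbf 1\le L_m:=\min\{\alpha d_{\max}m,\ H\}.$$
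Hence $m$ steps of (B.3) give
$$\langle Y_{k+m}\rangle\le\rho^m\langle Y_k\rangle+2L_m\Delta\rho^k+20\kappa^2H^2\sigma(1-\rho^m).$$
Also $U_k=U_{k+m}+S_{k+m}$, so $\langle Y_k\rangle\le\langle Y_{k+m}\rangle+\langle S_{k+m}\rangle+8H\sigma$. Combining the two inequalities,
$$\langle Y_k\rangle\le\frac{2L_m\Delta\rho^k+\langle S_{k+m}\rangle+8H\sigma}{1-\rho^m}+20\kappa^2H^2\sigma.\tag{B.5}$$

We now choose the parameters, using $(1-x)^{-1}\le4^x$ on $[0,1/2]$.

- Take $\bar d=d_{\max}$ and $m=\lceil1/(\alpha d_{\max})\rceil$. Then $L_m\le3/2$, $\Lambda\le8$ and $1-\rho^m\ge1/(2\kappa H)$. By (B.2) and (B.5),
$$\langle Y_k\rangle\le54\kappa H\Delta\rho^k+C\kappa^2H^3\sigma.$$
- If $\kappa>2$, take $\bar d=2d_{\min}$ and $m=\lceil\ln H/(3\alpha d_{\min})\rceil$. Then $L_m\le H$, $\Lambda\le4^{(2\ln H)/3+1/2}\le2H$ and $1-\rho^m\ge\ln H/(6H)$. Hence
$$\langle Y_k\rangle\le72\frac{H^2}{\ln H}\Delta\rho^k+C\kappa^2H^3\sigma.$$

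If $\kappa\le2$, then $K(\gamma,\kappa)=\kappa H$ and the first choice suffices. The theorem follows from these bounds, (B.1), (B.4) and $\mathbb E\|U_k\|\le\langle Y_k\rangle+4H\sigma+\langle-U_k\rangle$. ∎

## Appendix C. Detailed analysis of uniform sampling

### C.1 Upper bound in Theorem 4.5

For $k\ge1$, consider the cross residual $W_k=TQ^B_{k-1}-Q^A_k$. The map $T_kQ=R+\gamma P\Pi_{Q^B_k}Q$ is affine and monotone, and $T_kQ\le TQ$. By (4),
$$TQ^B_k=T_kQ^B_k\le(1-\beta)TQ^B_{k-1}+\beta T_k(TQ^B_{k-1}).$$
Subtracting $Q^A_{k+1}=(1-\beta)Q^A_k+\beta T_kQ^A_k$ gives $W_{k+1}\le A_{Q^B_k}W_k$. Moreover,
$$W_1=(1-\beta)(TQ^B_0-Q^A_0)+\beta\gamma P\Pi_{Q^B_0}E_0\le\{(1-\beta)(1+\gamma)+2\beta\gamma\}\varepsilon_0=(\rho+\gamma)\varepsilon_0.$$
Therefore
$$Q^*-Q^A_k=TQ^*-TQ^B_{k-1}+W_k\le\gamma\varepsilon_{k-1}+(\rho+\gamma)\rho^{k-1}\varepsilon_0.$$
The same holds for $Q^B_k$, and (5) bounds the overestimation by $\rho^k\varepsilon_0$. The constant $K=(\rho+\gamma)/(\rho-\gamma)$ satisfies $\gamma K+\rho+\gamma=\rho K$, so induction completes the proof. ∎

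### C.2 Proof of Proposition 4.1

From here on, a *cost* is a negated reward, and we describe a pair by $(u,v)=-(Q^A,Q^B)$. At each state, $A$ selects an action $a$ minimizing $u$, and $B$ selects an action $b$ minimizing $v$. The *output* of the state, which enters the targets of its predecessors, is $(u_b,v_a)$.

Put $z=\rho^k$. Direct substitution gives the following rule. If a pair has cost $x_0$ and its successor has output $x_1+x_2z$, then the pair follows $x_0+\gamma x_1+x_2z$, provided that it starts there. The same rule holds for the uniform flow (8) with $z=e^{-t/H}$.

In the example, the optimal state values are $0$ at $h$ and $-1$ at $p$ and $q$. Hence $\varepsilon_0=1+\gamma$. After doubling all costs and values, the trajectory is as follows.

- The actions leading to $p$ have value $H(1-z)+(z,-z)$.
- The actions leading to $q$ have value $H(1-z)+(-z,z)$.
- The action $h\to h$ has value $\gamma H(1-z)=H(1-z)-(1-z)$ in both coordinates.
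- The other actions leading to $h$ exceed this by $2$.

To verify this, suppose $z>1/2$. Both estimators strictly prefer the loops at $p$ and $q$. At $h$, estimator $A$ strictly prefers $q$ and estimator $B$ strictly prefers $p$, so the output is $H(1-z)+z$. The rule above now gives the stated values.

The claim follows because $Q^*(h\to h)=0$. All preferences are strict, so the flow is unique while $z>1/2$, and Lemma 5.2 applies. ∎

### C.3 Sharpness in Theorem 4.5

Let $p$ and $q$ be absorbing states with cost zero and initial values $(1,-1)$ and $(-1,1)$. Fix $\theta\in(0,1)$ and positive integers $L,N$. Put
$$C_{-1}=C_0=2\theta H\rho^L,\qquad C_j=\gamma C_{j-1}+2\theta\rho^{L+j}.$$
The recursion also holds for $j=0$. Add states $h_0,\dots,h_N$, and write $h_{-1}=h_0$. State $h_j$ has three actions:

- one to $p$, with cost $C_j$ and initial value $C_j+(1,-1)$;
- one to $q$, with cost $C_j$ and initial value $C_j+(-1,1)$;
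- one to $h_{j-1}$, with cost zero and initial value $\gamma C_{j-1}+1$ in both coordinates.

The first two actions have values $C_j\pm\rho^k(1,-1)$. We claim that for $k\le L+j$, the third has value $\gamma C_{j-1}+\rho^k$ and the output of $h_j$ is $C_j+\rho^k$. This follows by induction on $k$ from the rule in Appendix C.2, because $C_j-\rho^k<\gamma C_{j-1}+\rho^k$ in that range.

The third action has optimal value zero. Consequently,
$$\frac{\varepsilon_{L+N}}{\rho^{L+N}}\ge1+\frac{\gamma C_{N-1}}{\rho^{L+N}}\ \xrightarrow{N\to\infty}\ 1+\frac{2\theta\gamma}{\rho-\gamma}.$$
This lower bound does not depend on $L$, and $\varepsilon_0\to1$ as $L\to\infty$. Letting $\theta\to1$ proves the claim. Rescaling the costs and values enforces Assumption 3. ∎

## Appendix D. Detailed analysis of the lower bound

If $H$ or $\bar\kappa$ is below a universal constant, then $K(\gamma,\bar\kappa)=O(H)$. Theorem 4.3 then follows from Appendix C.2 with $e^{-t/H}=2/3$. We may therefore assume that $H$ and $\kappa=\bar\kappa$ are sufficiently large. Put
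$$\ell=\ln H,\qquad\delta=\frac1H+\frac1{\kappa\ell},\qquad g=\tfrac32e^{-4},\qquad G=\frac{gH}{\ell},\qquad y(t)=e^{t/H}.$$

### D.1 Signals and networks

All costs will be nonnegative, and every state will have an action of cost zero. Hence $Q^*=R$. Each pair has rate $\lambda=d_i/d_{\min}$ equal to $1$ (*slow*) or $\kappa$ (*fast*).

The *signal* of a pair is $X=(X_u,X_v)=-y\,(Q^A,Q^B)$, and its *disagreement* is $X_u-X_v$. Outputs $O_s$ are formed from signals as in Appendix C.2. For a pair with cost $x$, the flow (8) reads
$$\dot X=-(\lambda-1/H)X+\lambda\Bigl(xy+\gamma\sum_{s'}P(s')O_{s'}\Bigr).$$

We build solutions on the whole time axis that are bounded at $-\infty$. A pair with a single successor $s'$ then has signal $xy+F_\lambda O_{s'}$, where
$$F_\lambda f(t)=\int_0^\infty\gamma\lambda e^{-(\lambda-1/H)s}f(t-s)\,ds.$$
Note that $F_\lambda y=\gamma y$, $F_11=1$, and $\mu:=F_\kappa1\in[\gamma,1]$.

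A *lazy* state has one slow action of cost zero. It moves to a successor $s'$ with probability $1/(\gamma\ell)$ and otherwise stays. Its signal is $\mathcal LO_{s'}$, where
$$\mathcal Lf(t)=\int_0^\infty\ell^{-1}e^{-s/\ell}f(t-s)\,ds.$$
All these filters are positive, and they commute.

If $a$ minimizes $u$ and $b$ minimizes $v$, then $u_b-u_a\ge0$ and $v_a-v_b\ge0$. Therefore
$$u_a-v_a\le u_b-v_a\le u_b-v_b,\qquad (u_b-u_a)+(v_a-v_b)=(u_b-v_b)-(u_a-v_a).\tag{D.1}$$
So the disagreement of the output lies between those of the two selected actions. The output exceeds the coordinatewise minimum by at most the difference of these two disagreements.

**Definition D.1.** A *network* is an MDP of the above kind, together with a solution on $\mathbb R$ and two states $p,q$, such that:

1. Apart from duplicate actions, the greedy choices are unique except at finitely many times. The solution is the only one issuing forward from any of its points.
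2. At all sufficiently early times, each signal has the form $x+x'y$ with $x\in[0,1]^2$.
3. The outputs $O_p=(u,v)$ and $O_q=(v,u)$ are bounded, and $(u,v)$ eventually equals a constant $(\bar u,\bar v)$ with $\bar u\ge0$.
4. We have $\inf(u-v)>0$ and $\inf(F_1u-v)>0$.

Two slow absorbing states with cost zero and signals $(1,0)$ and $(0,1)$ form a network.

### D.2 One stage

**Lemma D.2.** *Every network can be extended by 22 states to a network whose final values satisfy*
$$\bar u'\ge\gamma^3\bar u+G(\bar u-\bar v),\qquad \bar u'-\bar v'\ge(1-C_0\delta)(\bar u-\bar v),$$
*where $C_0\ge3$ is universal.*

The stage drags the signal of a self-loop upward, which erases the disagreement of that loop. A fast switch then makes the dragging signal fall for a time of order $\ell$. During this time the loop recovers almost all of the disagreement, and afterwards it keeps its new value.

*Proof.* Scaling signals and costs together, assume $\bar u-\bar v=1$.

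**Construction.** Put $p_0=p$. For $1\le j\le5$, add a state $p_j$ with one action of cost zero leading to $p_{j-1}$. It is fast for $j\le3$, lazy for $j=4$ and slow for $j=5$. Call its signal $(u_j,v_j)$. Add $q_0=q,q_1,\dots,q_5$ in the same way. Also put $(u_j,v_j)=F_1(u_{j-1},v_{j-1})$ for $j=6,7$, and write $z_j=u_j-v_j$.

Translating time only multiplies the existing costs by a constant. Place the origin so late that the following hold.

- **(T1)** On $[0,\infty)$, the signal $(u,v)$ is constant. There, each $u_j$ and $v_j$ is within $H^{-2}$ of its limit and has derivative at most $H^{-2}$ in absolute value.
- **(T2)** With $c_1=z_1(0)$, the function $z_1-c_1y$ is positive for $t<0$ and negative for $t>0$.
- **(T3)** For $j=5,6$ and $t\le7\ell$, we have $F_1u_j-v_j\ge y/2$.

This is possible because $z_1$ and $F_1u_j-v_j$ have positive infima and limits in $[\gamma^3,1]$, and $\dot z_1\to0$. In particular, $c_1=1+O(1/H)$.

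Let $c_2=\frac32\gamma/(1+\ell/H)$ and add the following states.

| State | Type | Actions, written (successor, cost) |
|---|---|---|
| $s_1$ | fast | $(p_0,0)$, $(q_0,c_1)$ |
| $s_2$ | fast | $(s_1,0)$, $(p_1,7/4)$ |
| $s_3$ | fast | $(s_2,0)$, $(p_2,3/2)$ |
| $s_4$ | lazy | $(s_3,0)$ |
| $h$ | slow | $(h,0)$, $(s_4,G)$, $(q_4,G+c_2)$ |
| $p'$ | slow | $(h,0)$, $(p_5,\gamma G)$ |

Add also a mirror copy of these six states, with $p_j$ and $q_j$ exchanged, ending in $q'$. Its signals are those of the first copy with the coordinates exchanged.

**The fast switch.** In this part we measure signals at $s_j$ relative to $(u_j,v_j)$.

At $s_1$, the actions have signals $(0,0)$ and $(c_1y-z_1,\ c_1y+z_1)$. By (T2), the output is $(0,\ (c_1y+z_1)\mathbf 1_{t<0})$.

At $s_2$, the first action therefore has signal $(0,f)$. For $t\le0$ we have $f>2\gamma c_1y>\frac74y$. For $t\ge0$ we have $f=f(0)e^{-(\kappa-1/H)t}$ with $f(0)\le3$. The second action has signal $\frac74y$. The output is thus $(\frac74y\mathbf 1_{t<\tau},f)$, where $\tau>0$ is the unique solution of $f=\frac74y$.

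At $s_3$, the first action has a signal $(f_1,f_2)$ with $0\le f_1\le f_2$. Here $f_1=\frac74\gamma y>\frac32y$ until time $\tau$, and $f_1$ decays exponentially afterwards. For $t\ge0$,
$$f_2(t)=(f_2(0)+\gamma\kappa f(0)t)e^{-(\kappa-1/H)t},\qquad f_2(0)\le3.$$
The second action has signal $\frac32y$. There are finitely many ties, all in $(0,\ell)$. The output equals $\frac32y$ for $t\le0$. For $t>0$ both of its coordinates lie in $[0,f_2]$, and $\int_0^\infty f_2=O(1/\kappa)$.

**The actions at $h$.** Denote their signals, in the order of the table, by $X^0,X^+,X^-$. Then
$$\dot X^0=\gamma(O_h-X^0),\qquad X^+=(u_5,v_5)+Gy+\phi+\eta,\qquad X^-=(v_5,u_5)+(G+c_2)y.$$
Here $\phi=F_1\mathcal L[\frac32y\mathbf 1_{t<0}]>0$. The vector $\eta\ge0$ comes from the relative output of $s_3$ at positive times. Since the kernel of $\mathcal L$ is at most $1/\ell$, both $\eta$ and $\dot\eta$ are $O(1/(\kappa\ell))$.

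For $t\le0$ we have $\phi=c_2y$ and $\eta=0$. For $t\ge0$,
$$\phi=c_3e^{-t/\ell}-(c_3-c_2)e^{-\gamma t},\qquad c_3=\frac{c_2}{\gamma-1/\ell},\qquad c_2,c_3=\tfrac32+O(1/\ell).$$
Write $\widehat X=X-\mu^3(\bar u,\bar v)-G$ and $\psi(x)=\frac32e^{-x}+gx$. On $[0,7\ell]$,
$$\widehat X^+=\psi(t/\ell)+O(1/\ell),\qquad \ell\dot X^+=\psi'(t/\ell)+O(1/\ell+1/\kappa+e^{-\gamma t}),\tag{D.2}$$
$$X^--X^+=(\tfrac12,\tfrac52)-\tfrac32e^{-t/\ell}+O(1/\ell).\tag{D.3}$$
For $t>7\ell$, the right side of (D.3) remains a lower bound. Thus $X^-_v>X^+_v$ at all times. The difference $X^-_u-X^+_u$ has positive derivative on $[\ell,2\ell]$. By (D.3), it changes sign exactly once, from negative to positive, at a time $t_1\in(\ell,1.2\ell)$.

The lag $\zeta=F_1X^+-X^+$ satisfies $\dot\zeta=-\gamma\zeta-\dot X^+$ and $\zeta(0)=O(1/\ell)$. Since $\psi'\le\psi'(3)<0$ on $[0,3]$, (D.2) gives $\dot X^+\le-c/\ell$ on $[\ell/2,3\ell]$. Integrating,
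$$\zeta=O(1/\ell)\ \text{ on }[0,7\ell],\qquad \zeta>0\ \text{ on }[\ell,3\ell].\tag{D.4}$$

**Up to time $3\ell$.** We claim that the self-loop is never greedy in this period. As long as this is so, $B$ selects $+$, while $A$ selects $-$ before $t_1$ and $+$ afterwards. Hence
$$X^0=F_1X^++(0,\nu),\qquad \nu=F_1[(X^-_v-X^+_v)\mathbf 1_{t<t_1}]\ge0.\tag{D.5}$$
We check that (D.5) keeps the self-loop strictly non-greedy.

- For $t\le0$, both coordinates of $X^0$ exceed $X^-_u=X^+_v$ by $F_1u_5-v_5-(G+c_2)y/H$. This is positive by (T3).
- On $[0,\ell]$, (D.3) and (D.4) give $X^0_u-X^-_u\ge\frac3{2e}-\frac12-O(1/\ell)>0$. They also give $X^0_v-X^+_v\ge1-O(1/\ell)$.
- On $[\ell,3\ell]$, (D.4) gives $X^0>X^+$.

This proves the claim, and with it forward uniqueness up to time $3\ell$. Moreover, $\nu(3\ell)=O(e^{-\gamma(3\ell-t_1)})=O(1/H)$. By (D.5), the disagreement of $X^0(3\ell)$ is $1+O(\delta)$.

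**After time $3\ell$.** Now $X^->X^+$, so only the actions $0$ and $+$ can be greedy. The disagreement of $X^+$ is $1+O(\delta)$ throughout. By (D.1), that of $X^0$ can only move toward it, so it also remains $1+O(\delta)$. A second use of (D.1) gives
$$\gamma(\min\{X^0,X^+\}-X^0)\le\dot X^0\le C\delta.\tag{D.6}$$

We have $\widehat X^+\ge gt/\ell-H^{-2}>0$ and $\widehat X^0(3\ell)=\psi(3)+O(1/\ell)$, where $0.15<\psi(3)<0.16$. Since $\delta\ell$ is small, (D.6) gives $0\le\widehat X^0\le0.17$ on $[3\ell,7\ell]$. Since $7g>0.19$, the self-loop is the unique greedy action of both estimators from time $7\ell$ on. The signal $X^0$ is then constant.

It remains to check uniqueness on $[3\ell,7\ell]$. The difference $M=X^0-X^+$ satisfies
$$\dot M_u=-\gamma\theta_BM_u-\dot X^+_u,\qquad \dot M_v=-\gamma\theta_AM_v-\dot X^+_v,$$
where $\theta_A,\theta_B\in[0,1]$ are the weights that the two policies give to $+$. Both coordinates of $X^+$ are nonconstant exponential polynomials on $(\ell,\infty)$. So $[3\ell,7\ell]$ splits into finitely many intervals in whose interiors their derivatives have constant nonzero signs.

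On each such interval, $M_u\exp(\gamma\int\theta_B)$ is strictly monotone. Thus $M_u$ vanishes at most once there. Its sign just after any time is determined by its current value and the sign of $\dot X^+_u$. The same holds for $M_v$. These signs determine both policies, which proves forward uniqueness with finitely many ties.

**The new output.** The actions at $p'$ have signals $X^0$ and $X^p=(u_6,v_6)+\gamma Gy$. By (D.5), $X^0\ge X^p+F_1\phi>X^p$ up to time $3\ell$.

On $[0,7\ell]$ we have $\widehat X^p=gt/\ell+O(1/\ell)$. For $t\ge0$ we have $\dot X^p\ge g/(2\ell)>C\delta$. By (D.6), each coordinate of $X^p-X^0$ therefore changes sign exactly once, within $(3\ell,7\ell)$.

Consequently, $O_{p'}=(u',v')$ equals $X^p$ before $3\ell$ and equals the constant $X^0(7\ell)$ after $7\ell$. For all $t\ge3\ell$ we have $\widehat O_{p'}\in[0,1/4]^2$. This gives $\bar u'\ge\mu^3\bar u+G$ and $\bar u'-\bar v'=1+O(\delta)$.

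We finish by checking Definition D.1. Conditions 1 and 3 have been shown. Condition 2 is preserved because every filter has mass at most one and the early choices are constant. For condition 4, if $t\le3\ell$, then $u'-v'=z_6$, and (T3) gives
$$F_1u'-v'=F_1u_6-v_6-\gamma Gy/H\ge\tfrac12(F_1u_6-v_6).$$
At time $3\ell$ we have $F_1\widehat u'=3g+O(1/\ell)>0$, and this quantity stays nonnegative because $\widehat u'\ge0$ afterwards. For $t\ge3\ell$, both $u'-v'$ and $F_1u'-v'$ are therefore at least $\mu^3-1/4$. ∎

### D.3 Proof of Theorem 4.3

Start from the two-state network and apply Lemma D.2 a total of $N=\lfloor1/(2C_0\delta)\rfloor$ times. The result has $O(H)$ states. Since $(1-C_0\delta)^N\ge1/2$ and $\gamma^{3N}\ge1/2$, its final value satisfies
$$\bar u\ge\frac{NG}4\ge c\,\frac H\ell\min\{H,\kappa\ell\}=cK(\gamma,\kappa).$$

Choose a very early time $t_0$. Give a pair with cost $x$ the reward $-xy(t_0)/2$, and take the initial tables $-X(t_0)/2$. By condition 2, Assumption 3 holds and $\varepsilon_0\le1$. By condition 1, the flow (8) has the unique solution
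$$(Q^A(t),Q^B(t))=-\tfrac12e^{-t/H}X(t_0+t).$$
The self-loop of the last state $h$ has $Q^*=0$, while $Q^A(t)=-\frac12\bar ue^{-t/H}$ there for all large $t$. Fix such a $t$. Lemma 5.2 and $\rho^{\lfloor t/(\alpha d_{\min})\rfloor}\to e^{-t/H}$ complete the proof. ∎

**Remark D.3.** The coefficient $H^2/\ln H$ is also attained when $d$ must be stationary for a behavior policy. Add a reset action with reward and initial values $-1$. For early $t_0$, the old entries stay in $[-2/3,0]$ along the flow, so the reset is never greedy.

Fix $\theta<1/(2|\mathcal S|)$. Let the behavior policy choose an old action with probability $\theta|\mathcal S|d(s,a)$ and reset otherwise. Let the reset lead to $s'$ with probability
$$\frac{|\mathcal S|^{-1}-\theta\sum_id_iP(s'\mid i)}{1-\theta}.$$
The behavior chain is ergodic with uniform stationary distribution, and the old pairs have frequencies $\theta d$. Their flow (8) is unchanged.
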